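# HOW MUCH DOMINANCE FORCES STARVATION? FROM RAYLEIGH ACTIVITIES TO SHARP THRESHOLDS UNDER SQUARED LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory of shortcut learning diagnoses starvation from the empirical Neural Tangent Kernel (eNTK). When a shortcut subnetwork has much larger Rayleigh activity than a causal one, it absorbs the error and the causal subnetwork should learn little. We determine how far this inference can be taken for additive networks under gradient flow on squared loss. Given a positive definite eNTK trajectory and both activity curves on a finite horizon, we identify the set of possible causal outputs exactly, up to its boundary. We then find the largest dominance that can hold at every instant of a run in which the shortcut ends up contributing nothing. For a constant eNTK of condition number $\chi$, this activity ratio is $(\frac14+o(1))\ln\chi$, and an explicit linear model attains it. If the eNTK stays between $(1-\eta)^2$ and $(1+\eta)^2$ times its initial value, for fixed $0<\eta<1$, the ratio is $\Theta(\chi^{\eta^2})$. In that regime the shortcut can lose even when its kernel exceeds the causal kernel in every direction, by a factor of sharp order $\chi^{\eta^2/2}$. The nonlinear examples are specially constructed smooth models. Fully trained tanh networks with suitable inputs and initial weights approximate them uniformly in time.

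## 1 INTRODUCTION

Two parts of a network that share a loss also share its error signal. If one part removes the error quickly, little gradient is left for the other. This is *gradient starvation* (Pezeshki et al., 2021). Anonymous (2026) studies it through the eNTK along the realized trajectory. That work assigns each subnetwork a *Rayleigh activity*, the rate at which it dissipates error, and bounds the causal subnetwork's displacement in terms of these activities. It proposes the activity curves as a way to see starvation that the loss curve hides.

The bound is correct, and in that paper's scalar squared-loss model a dominant shortcut does starve the causal subnetwork. With several training examples, however, the residual can change direction. The shortcut's updates may then cancel over time while the much smaller causal updates add up. In the extreme case, which we call *takeover*, the causal subnetwork fits the whole target and the shortcut's output returns to its initial value.

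In this work, we ask how much dominance excludes takeover. This limits every starvation theorem that is stated in terms of dominance. Table 1 gives the answer.

**Table 1: The largest dominance, held at all times, that is compatible with takeover.** Entries are worst cases over networks and sample sizes under squared loss, as the initial condition number $\chi$ grows.

| Regime | Activity dominance $\kappa_f\ge R\kappa_c$ | Kernel dominance $K_f\succeq SK_c$ |
|---|---|---|
| Both subnetworks linear | $(\frac14+o(1))\ln\chi$ | $0$ |
| Total eNTK constant | $(\frac14+o(1))\ln\chi$ | $(\frac14+o(1))\sqrt{\ln\chi}$ |
| Relative drift $\eta\in(0,1)$, fixed | $\Theta(\chi^{\eta^2})$ | $\Theta(\chi^{\eta^2/2})$ |

Our contributions are as follows.

- We characterize the causal outputs consistent with a given eNTK trajectory and given activity curves. For each such record, this is the best possible starvation bound in output space.
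- We prove the matching bounds in Table 1. Well above a threshold, the causal subnetwork is starved. A constant factor below the thresholds of the last two rows, there are networks with identical predictions, total eNTK and activities at all times, whose final causal contributions range from none of the target to all of it.
- We show that the nonlinear examples persist, to any accuracy, in tanh networks with two hidden layers and all weights trained.

Section 2 fixes the setting. Section 3 describes the set of possible outcomes, Section 4 derives the thresholds, and Section 5 treats tanh networks. Sections 6 and 7 discuss and conclude. Related work is in Appendix A and proofs are in Appendix C.

## 2 PRELIMINARIES

### 2.1 ADDITIVE NETWORKS AND RAYLEIGH ACTIVITIES

A *network* consists of two $C^\infty$ maps $u_b:\mathbb R^{d_b}\to\mathbb R^n$, $b\in\{f,c\}$, together with initial parameters and a target vector. The maps give the outputs of the shortcut and causal subnetworks on $n$ training examples. The residual $r$ is the target minus $u_f(w_f)+u_c(w_c)$, and training is gradient flow on $\Phi=\frac12\|r\|^2$. This is the squared-loss case of Assumption 2.1 in Anonymous (2026).

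Write $y=r(0)\neq0$, which is the label vector if the initial outputs vanish. Let $J_b(t)$ be the Jacobians along the trajectory, $K_b=J_bJ_b^\top$, and $K=K_f+K_c$. Let $U_b(t)=u_b(w_b(t))-u_b(w_b(0))$ be the output that subnetwork $b$ has learned. Then

$$\dot w_b=J_b^\top r,\qquad \dot U_b=K_br,\qquad \dot r=-Kr,\qquad U_f+U_c=y-r.\tag{1}$$

We assume $K(t)\succ0$ throughout. The Rayleigh activities and the *causal share* are

$$\kappa_b=\frac{r^\top K_br}{\|r\|^2},\qquad \varepsilon(t)=\frac{\kappa_c}{\kappa_f+\kappa_c}.$$

The ratio $\kappa_f/\kappa_c$ is also the ratio of the two squared gradient norms. We write $v=(r^\top Kr)^{1/2}=\|\dot w\|$ for the speed and $\ell(T)=\int_0^Tv\,dt$ for the path length.

### 2.2 DRIFT, DOMINANCE AND TAKEOVER

Let $A=K(0)$, $\|U\|_*=\|A^{-1/2}U\|$ and $D=\|y\|_*$. Thus $D$ is the distance that the linearized network must move to fit the data.

**Definition 2.1 (Relative Drift).** For $\chi\ge1$ and $0\le\eta<1$, the class $\mathcal N(\chi,\eta)$ contains the networks, of any size, for which $A$ has condition number at most $\chi$ and

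$$(1-\eta)^2A\preceq K(t)\preceq(1+\eta)^2A\qquad\text{for all }t\ge0.$$

**Definition 2.2 (Takeover Thresholds).** A run ends in *takeover* if $U_c(\infty)=y$ and $U_f(\infty)=0$. Let $R^\star(\chi,\eta)$ be the supremum of those $R\ge0$ for which some network in $\mathcal N(\chi,\eta)$ has $\kappa_f\ge R\kappa_c$ at all times and ends in takeover. Define $S^\star(\chi,\eta)$ likewise, using the stronger condition $K_f\succeq SK_c$.

The two conditions say that $\varepsilon(t)\le1/(1+R)$, and that $K_c\preceq qK$ with *cap* $q=1/(1+S)$. Every network has cap $q=1$. A constant $u_f$ and a linear $u_c$ show that $R^\star,S^\star\ge0$.

## 3 THE STARVATION REGION

Section 3.1 determines what the eNTK and the activities reveal about a run. Section 3.2 illustrates the result with two training examples.

### 3.1 AN EXACT CHARACTERIZATION

Call $(y,K(\cdot),\varepsilon(\cdot))$ the *record* of a run. By Eq. 1 it determines the residual, the loss curve and both activity curves. For $\omega\in\mathbb R^n$, let

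$$\Pi_t(\omega)=\sqrt{(\omega^\top K\omega)(r^\top Kr)-(\omega^\top Kr)^2}$$

be the area spanned by $\omega$ and $r(t)$ in the inner product $K(t)$.

**Theorem 3.1 (Starvation Region).** *Fix $q\in(0,1]$, $y\ne0$, and smooth functions $K(t)\succ0$ and $\varepsilon(t)\in(0,q)$ on $[0,T]$. We allow $T=\infty$ if both are eventually constant. Let $\mathcal C$ be the set of $U\in\mathbb R^n$ such that*

$$\omega^\top U\le\int_0^T\Big[\varepsilon\,\omega^\top Kr+\sqrt{\varepsilon(q-\varepsilon)}\;\Pi_t(\omega)\Big]dt\qquad\text{for all }\omega\in\mathbb R^n.\tag{2}$$

*(a) Every network with this record and cap $q$ has $U_c(T)\in\mathcal C$.*

*(b) Every point of the relative interior of $\mathcal C$ equals $U_c(T)$ for some network with this record and cap $q$.*

The first term of Eq. 2 gives the causal subnetwork its share of the learned output. The second accounts for output changes orthogonal to the current residual, which no Rayleigh quotient registers. For $q=1$ and small $\varepsilon$, its coefficient is about $\sqrt\varepsilon$, much larger than $\varepsilon$.

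If $n=1$, then $\Pi_t=0$ and the record determines the outcome. For $n\ge2$ it never does: $\mathcal C$ has dimension $n-1$ if the residual keeps its direction, and dimension $n$ otherwise.

### 3.2 TWO TRAINING EXAMPLES

**Proposition 3.2 (No Absolute Threshold).** *For every $R>0$ and finite $T\ge1$, there is a network with $n=2$ whose activities on $[0,T]$ are the constants $\kappa_f=2R/(1+R)$ and $\kappa_c=2/(1+R)$, and which has $U_f(T)=0$.*

A scalar linear model has exactly the same loss and activity curves, and there the shortcut supplies the fraction $R/(1+R)$ of the learned output. In Proposition 3.2 the residual spirals inward and the shortcut's contributions cancel. The example needs a kernel that is ill-conditioned and moves a great deal. We next find the exact price of these two resources.

## 4 SHARP DOMINANCE THRESHOLDS

### 4.1 THE UPPER BOUND

The thresholds are governed by the function

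$$G_\eta(\chi)=\int_1^\chi s^{\eta^2-1}ds=\frac{\chi^{\eta^2}-1}{\eta^2},\qquad G_0(\chi)=\ln\chi.$$

**Theorem 4.1 (Starvation from Dominance).** *Suppose a network in $\mathcal N(\chi,\eta)$ has cap $q$ and share at most $\varepsilon$ at all times. For $T\in(0,\infty]$, put $G=G_\eta(\min\{\chi,1+\|A\|T\})$. Then*

$$\|w_c(T)-w_c(0)\|\le\frac{4D}{1-\eta}\sqrt{\varepsilon(1+G)},\qquad \|U_c(T)\|_*\le\frac{8D}{1-\eta}\sqrt{\varepsilon q(1+G)}.$$

For comparison, Theorem 3.1 of Anonymous (2026) bounds the displacement by $\|y\|\sup\|J_c\|/(\inf\kappa_f+\inf\kappa_c)$. For fixed $\eta\in(0,1)$ and $\varepsilon\le\frac12$, inserting the spectral bounds of Definition 2.1 gives order $\sqrt q\,\chi D$. Theorem 4.1 gives order $\sqrt\varepsilon\,\chi^{\eta^2/2}D$, where one may always take $\varepsilon\le q$.

### 4.2 CONSTANT KERNELS

**Theorem 4.2 (Logarithmic Thresholds).**

*(a) Let $y\in\{\pm1\}^n$ and $H_n=\sum_{j\le n}1/j$. The linear network*

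$$u_c(w_c)=\frac{w_c\,y}{\sqrt{H_n}},\qquad u_f(w_f)=\Big(\operatorname{diag}(1,\dots,n)-\frac{yy^\top}{H_n}\Big)^{1/2}w_f,$$

*trained from zero on the target $y$, has $\varepsilon(t)\le4/H_n$ for all $t$, and yet $w_f(\infty)=0$.*

*(b) Fix any $y\ne0$ and any constant total kernel $A\succ0$. Takeover with $K_f\succeq SK_c$ at all times is possible if $1+2S<\ell(\infty)/D$, and impossible if $1+2S>\ell(\infty)/D$. If both subnetworks are linear, it is impossible for every $S>0$.*

*(c) As $\chi\to\infty$, $R^\star(\chi,0)=(\frac14+o(1))\ln\chi$ and $S^\star(\chi,0)=(\frac14+o(1))\sqrt{\ln\chi}$.*

In part (a), the causal feature is the label itself. For large $n$ the shortcut receives almost all of the squared gradient norm at every instant. Its weights nevertheless return to zero, so the final predictor ignores it on test inputs too.

The threshold in part (b) can be computed from the loss curve alone, because $\ell(\infty)=\int_0^\infty(-\dot\Phi)^{1/2}dt$ and $D^2=4\int_0^\infty\Phi\,dt$.

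### 4.3 DRIFTING KERNELS

**Theorem 4.3 (Polynomial Thresholds).** *There are absolute constants $c,C>0$ such that the following holds for all $0\le\eta<1$, with $G=G_\eta(\chi)$.*

*(a) Let $\chi\ge e^{22}$, $0<\varepsilon<q\le1$ and $\varepsilon(q-\varepsilon)(1-\eta)^2G\ge C$. For each $a\in[0,1]$ there is a network in $\mathcal N(\chi,\eta)$ with $n=\lceil\ln^2\chi\rceil$, cap $q$ and constant share $\varepsilon$, such that*

$$U_c(\infty)=ay,\qquad U_f(\infty)=(1-a)y.$$

*All these networks have the same record and the same training predictions at all times.*

*(b) For all $\chi\ge1$,*

$$c(1-\eta)^2(1+G)\le1+R^\star\le\frac{64(1+G)}{(1-\eta)^2},\qquad c(1-\eta)\sqrt{1+G}\le1+S^\star\le\frac{8\sqrt{1+G}}{1-\eta}.$$

Any fixed positive drift therefore turns a logarithmic threshold into a polynomial one. Part (a) also shows that, for $\varepsilon\le q/2$, the product $\varepsilon qG$ in Theorem 4.1 is the right joint criterion.

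## 5 REALIZATION BY TANH NETWORKS

The nonlinear examples are built for the purpose. Restricting to a standard architecture does not remove them.

**Proposition 5.1 (Tanh Realization).** *Take any network constructed in Theorem 3.1(b), 4.2(b) or 4.3(a), and any $\delta>0$. There are inputs in $\mathbb R^2$, two tanh networks with two hidden layers each, initial weights, and a number $\Lambda>0$ with the following property. When all parameters are trained, the quantities*

$$\tilde U_b(t/\Lambda^2),\qquad\Lambda^{-2}\tilde K_b(t/\Lambda^2),\qquad\tilde\varepsilon(t/\Lambda^2)$$

*are within $\delta$ of $U_b(t)$, $K_b(t)$ and $\varepsilon(t)$ over the entire run.*

Dominance, drift and condition number do not depend on $\Lambda$, and the constructed kernels are uniformly positive definite. Tanh networks thus come arbitrarily close to takeover with arbitrarily small changes in these three quantities.

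## 6 DISCUSSION

**RQ1: When Does Dominance Certify Starvation?** For $\eta$ bounded away from one, an activity ratio much larger than $1+G_\eta(\chi)$ suffices, and this order is necessary in the worst case. For a constant kernel the requirement is mild. Since $G_\eta(\chi)/\ln\chi=(e^x-1)/x$ with $x=\eta^2\ln\chi$, it remains logarithmic exactly when $\eta=O(1/\sqrt{\ln\chi})$. The diagnostic is therefore weakest for moving kernels, the case it was introduced to handle. For an individual run, Eq. 2 gives the best certificate available from the record.

**RQ2: What Are the Limits of These Results?** They concern gradient flow, squared loss and an additive split. Apart from Theorem 4.2(a), the examples describe training outputs only. The lower bounds are worst-case statements, and we do not claim that takeover is typical under random initialization. The constants in Theorem 4.3 are far from optimized, and Proposition 5.1 gives no bound on width. Cross-entropy loss remains open.

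## 7 CONCLUSION

Rayleigh activities measure which subnetwork is reducing the loss at each instant. For additive networks under squared loss, Theorem 3.1 states exactly what this implies about the final model. The activity dominance needed to force starvation has order $\ln\chi$ for constant kernels and $\chi^{\eta^2}$ under fixed relative drift $\eta\in(0,1)$. Neither order can be improved without further assumptions.

## A RELATED WORK

**Starvation and its diagnostics.** Pezeshki et al. (2021) analyze starvation for a frozen kernel, and LaBonte & Muthukumar (2026) prove it for ReLU networks on XOR data. Our setting and the Rayleigh activities come from Anonymous (2026). The activities are closely related to the loss change allocation of Lan et al. (2019). Kaffeza et al. (2026) show empirically that a modality that dominates training need not generalize. We address an earlier step: whether the dominant subnetwork contributes to the training fit at all.

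**Path length.** The closest mathematical work is Gupta et al. (2021), who show that gradient flow on quadratics has worst-case length $\Theta(D\sqrt{\log\chi})$. Their upper bound already yields the order of our upper bounds at $\eta=0$, and our examples use their idea of spreading the target over many spectral scales. For moving Jacobians, the length bound of Oymak & Soltanolkotabi (2019) gives order $D\sqrt\chi$, which would give only $R^\star=O(\chi)$. The normalization $D$ appears in Arora et al. (2019).

**Borrowed techniques.** Lemma C.3 modifies the classical energy for convex gradient flow, squared distance plus time multiplied by loss. Step 2 of Appendix C.6 uses the correspondence between relative gradient errors and variable metrics (Uschmajew & Vandereycken, 2021); see Vernimmen & Glineur (2025) for convergence under such errors. Building a problem to fit prescribed curves is in the spirit of Greenbaum et al. (1996). Embedding a chosen landscape in a network by universal approximation follows Czarnecki et al. (2019).

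**This work.** A long path shows only that an upper bound on the causal output is weak. It does not show that any split of the kernel reverses the outcome. Theorem 3.1 decides when such a split exists. To our knowledge, this characterization and the takeover thresholds are new.

## B NOTATION

Besides the notation of Section 2, the proofs use the following.

| Symbol | Meaning |
|---|---|
| $\alpha$ | $\eta^2$ |
| $x,\ z$ | $A^{-1/2}r$ and $Ax$ |
| $M$ | $A^{-1/2}KA^{-1/2}$, so that $\dot x=-Mz$ and $v^2=z^\top Mz$ |
| $\nu$ | the unit vector $K^{1/2}r/v$ |
| $Q$ | $K^{-1/2}K_cK^{-1/2}$, so that $\varepsilon=\nu^\top Q\nu$ and $\dot U_c=vK^{1/2}Q\nu$ |
| $P_e$ | orthogonal projection onto $e^\perp$ |

The residual solves a linear ODE, so it never vanishes in finite time.

## C PROOFS

### C.1 TWO CONSTRUCTION LEMMAS

**Lemma C.1 (Prescribed Kernels).** *Let $y\ne0$, and let $K_f(t),K_c(t)\succ0$ be smooth on $[0,\infty)$. Suppose that for $t\ge T_0$ both are constant multiples of one fixed matrix. Then some network with zero initial outputs and target $y$ has exactly these kernels along its gradient flow. The same holds for any smooth positive definite kernels on a finite interval $[0,T]$.*

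*Proof.* Kernels on $[0,T]$ extend smoothly to positive definite kernels that eventually equal $I$, so it suffices to prove the first claim. Solve $\dot r=-Kr$ with $r(0)=y$, and fix $b\in\{f,c\}$.

**Step 1: A parameter path with one increasing coordinate.** Choose a smooth nondecreasing $\sigma$ with $\sigma(t)=t$ for $t\le T_0$ and $\sigma$ constant for $t\ge T_0+1$. Let $e(t)$ be the unit vector along $K_b^{1/2}r$ at time $\sigma(t)$. Then

$$e(t)^\top K_b(t)^{1/2}r(t)>0.$$

This is clear for $t\le T_0$. For later times it follows from $r(t)^\top Kr(t')=r(T_0)^\top Ke^{-(t+t'-2T_0)K}r(T_0)>0$, valid for $t,t'\ge T_0$.

Solve $\dot O=(\dot ee^\top-e\dot e^\top)O$ from an orthogonal matrix with first column $e(0)$. Then $O(t)$ is orthogonal, has first column $e(t)$, and is eventually constant. Put

$$J=K_b^{1/2}O,\qquad w(t)=\int_0^tJ^\top r,\qquad U(t)=\int_0^tK_br.$$

The first coordinate of $w$ satisfies $\dot w_1=e^\top K_b^{1/2}r>0$.

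**Step 2: The model.** Let $k=U-Jw$, so that $\dot k=-\dot Jw$. Both $J$ and $k$ are eventually constant. Regard them as smooth functions of $w_1\in[0,w_1(\infty))$, and extend them smoothly to $\mathbb R$. Define

$$u_b(\vartheta)=k(\vartheta_1)+J(\vartheta_1)\vartheta,\qquad\vartheta\in\mathbb R^n.$$

At $\vartheta=w(t)$ its value is $U(t)$. Its Jacobian there is $J(t)$, because $\dot k+\dot Jw=0$. The two outputs sum to $y-r$, so the two paths solve the gradient flow equations. Uniqueness of the flow finishes the proof. □

**Lemma C.2 (Symmetric Completion).** *For a unit vector $e$ and any vector $p$, the symmetric matrix $N(e,p)=pe^\top+ep^\top-(e^\top p)I$ satisfies $Ne=p$ and $\|N\|=\|p\|$.*

*Proof.* Write $p=ae+p'$ with $p'\perp e$. If $p'=0$, the eigenvalues of $N$ lie in $\{a,-a\}$. Otherwise $N$ acts as $\begin{pmatrix}a&\|p'\|\\ \|p'\|&-a\end{pmatrix}$ on the span of $e$ and $p'$, and as $-a$ on its complement. □

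### C.2 PROOF OF THE STARVATION REGION (THEOREM 3.1)

Put $\rho(t)=\sqrt{\varepsilon(q-\varepsilon)}$, and note that $\Pi_t(\omega)=v\|P_\nu K^{1/2}\omega\|$. If $T=\infty$, all integrals converge because $r$ decays exponentially.

**Step 1: Necessity.** Write $Q\nu=\varepsilon\nu+\psi$ with $\psi\perp\nu$. Since $0\preceq Q\preceq qI$, we have $Q^2\preceq qQ$. Hence $\varepsilon^2+\|\psi\|^2\le q\varepsilon$, that is, $\|\psi\|\le\rho$. Also

$$U_c(T)=\int_0^T\varepsilon Kr\,dt+\int_0^TvK^{1/2}\psi\,dt.\tag{3}$$

Taking the inner product with $\omega$ and applying Cauchy–Schwarz gives Eq. 2.

**Step 2: The fields $\psi$ fill the region.** Call $\psi$ *admissible* if it is smooth, has compact support in $(0,T)$, and satisfies $\psi\perp\nu$ and $\|\psi\|<\rho$. The right sides of Eq. 3 for admissible $\psi$ form a convex set $\mathcal E\subseteq\mathcal C$. Given $\omega$, consider

$$\psi=\varphi\rho\,\frac{P_\nu K^{1/2}\omega}{(\|P_\nu K^{1/2}\omega\|^2+\delta)^{1/2}},$$

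where $\delta\downarrow0$ and the smooth cutoff $\varphi$ increases to $1$. By dominated convergence, the support function of $\mathcal E$ is the right side of Eq. 2. So the closure of $\mathcal E$ is $\mathcal C$. A convex set in $\mathbb R^n$ contains the relative interior of its closure.

**Step 3: Every admissible field comes from a network.** Set

$$Q=\varepsilon I+\nu\psi^\top+\psi\nu^\top+\Big(\frac1\varepsilon-\frac1{q-\varepsilon}\Big)\psi\psi^\top.$$

Then $Q\nu=\varepsilon\nu+\psi$, and $Q=\varepsilon I$ wherever $\psi=0$. Where $\psi\ne0$, $Q$ acts as $\varepsilon$ orthogonally to the plane of $\nu$ and $\psi$. In that plane, the $(\nu,\nu)$ entries of $Q$ and $qI-Q$ are $\varepsilon$ and $q-\varepsilon$. Their Schur complements are

$$\varepsilon-\frac{\|\psi\|^2}{q-\varepsilon}>0\qquad\text{and}\qquad q-\varepsilon-\frac{\|\psi\|^2}{\varepsilon}>0.$$

Thus $0\prec Q\prec qI$. Apply Lemma C.1 to $K_c=K^{1/2}QK^{1/2}$ and $K_f=K-K_c$. The resulting network has the given record and cap, and its causal output is Eq. 3. □

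### C.3 PROOF OF PROPOSITION 3.2

Take $\lambda>\max\{6,3600R\}$ and $\Omega=\sqrt{\lambda-2}\ge2$. Let $O_t$ be rotation by the angle $\Omega t$, and set

$$y=\binom10,\qquad K(t)=O_t\begin{pmatrix}2&-\Omega\\-\Omega&\lambda-1\end{pmatrix}O_t^\top,\qquad\varepsilon=\frac1{1+R},\qquad q=1.$$

The eigenvalues of $K$ are $1$ and $\lambda$. The residual is $r=e^{-2t}O_ty$, so $\kappa_f+\kappa_c=2$. For a unit vector $\omega$ at angle $\phi$, we have $\Pi_t(\omega)=\sqrt\lambda\,e^{-2t}|\sin(\Omega t-\phi)|$. Therefore

$$\int_0^T\Pi_t(\omega)\,dt\ge\frac{\sqrt\lambda}{e^2}\int_0^1\sin^2(\Omega t-\phi)\,dt\ge\frac{\sqrt\lambda}{e^2}\Big(\frac12-\frac1{2\Omega}\Big)\ge\frac{\sqrt\lambda}{30}>2\sqrt R.$$

Since $\|y-r(T)\|\le2$ and $1-\varepsilon=\sqrt R\sqrt{\varepsilon(1-\varepsilon)}$, the point $U=y-r(T)$ satisfies Eq. 2 strictly for every unit $\omega$. By compactness of the sphere it is interior to $\mathcal C$, and Theorem 3.1(b) applies. □

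### C.4 PROOF OF THE UPPER BOUND (THEOREM 4.1)

**Lemma C.3 (Path Length).** *For a network in $\mathcal N(\chi,\eta)$ and $G$ as in Theorem 4.1, $\ell(T)\le4D\sqrt{1+G}/(1-\eta)$. If $\eta=0$, then $\ell(\infty)\le(\frac12+o(1))D\sqrt{\ln\chi}$ uniformly over the class.*

*Proof.* Scaling the outputs and the target by a constant only rescales time, so assume $\|A\|=1$.

**Step 1: An energy inequality.** For $\mu\in[1-\eta,1+\eta]$,

$$4\eta^2\mu^2-(\mu^2-1+\eta^2)^2=\big(1-(\mu-\eta)^2\big)\big((\mu+\eta)^2-1\big)\ge0.$$

Applied to the eigenvalues $\mu^2$ of $M$, this gives $\|((1-\alpha)I-M)z\|\le2\eta v$. Fix $\tau_0\in(0,1]$, and put

$$\tau=t+\tau_0,\qquad W=\|x\|^2+2\tau\|r\|^2,\qquad E=2\tau v-\eta\|x\|.$$

Initially $W_0\le(1+2\tau_0)D^2$. Using $\|r\|^2=x^\top z$ and $\frac d{dt}\|r\|^2=-2v^2$,

$$\begin{aligned}\dot W&=2x^\top((1-\alpha)I-M)z+2\alpha\|r\|^2-4\tau v^2\\&\le4\eta\|x\|v+2\alpha\|r\|^2-4\tau v^2=\frac{\alpha W-E^2}{\tau}.\end{aligned}$$

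In the variable $s=\tau/\tau_0$, integration yields

$$W\le s^\alpha W_0,\qquad\int_1^\infty s^{-\alpha}E^2\,\frac{ds}s\le W_0.\tag{4}$$

**Step 2: Length up to $s=s_1$.** We have $v\,dt=\frac12(\eta\|x\|+E)\,ds/s$. By Eq. 4 and Cauchy–Schwarz, this part of the path has length at most

$$\sqrt{W_0}\Big(\frac\eta2\int_1^{s_1}s^{\alpha/2-1}ds+\frac12\sqrt{G_\eta(s_1)}\Big).$$

The first term in the bracket is zero if $\eta=0$. Otherwise it equals $(s_1^{\alpha/2}-1)/\eta\le\sqrt{G_\eta(s_1)}$.

**Step 3: The remaining length.** Since $v\ge(1-\eta)\chi^{-1/2}\|r\|$, we have $-\frac d{dt}\|r\|=v^2/\|r\|\ge(1-\eta)\chi^{-1/2}v$. The length after $\tau=\chi$ is therefore at most $\sqrt\chi\,\|r\|/(1-\eta)\le\sqrt{W/2}/(1-\eta)$, evaluated at $\tau=\chi$.

Take $\tau_0=1$. If $1+T\le\chi$, Step 2 proves the first claim. Otherwise use $\chi^\alpha=1+\alpha G\le1+G$ to obtain

$$\ell(T)\le\frac{3\sqrt3}2D\sqrt G+\sqrt{\frac32}\,\frac{D\sqrt{1+G}}{1-\eta}\le\frac{4D\sqrt{1+G}}{1-\eta}.$$

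For $\eta=0$ and $\chi\ge e$, take $\tau_0=1/\ln\chi$ instead. This gives

$$\ell(\infty)\le D\sqrt{1+2/\ln\chi}\,\Big(\tfrac12\sqrt{\ln(\chi\ln\chi)}+2^{-1/2}\Big).\qquad\square$$

*Proof of Theorem 4.1.* We have $\|\dot w_c\|\le\sqrt\varepsilon\,v$. Also $\dot U_c=J_c\dot w_c$ and $\|A^{-1/2}J_c\|\le(1+\eta)\sqrt q$. Hence

$$\|w_c(T)-w_c(0)\|\le\sqrt\varepsilon\,\ell(T),\qquad\|U_c(T)\|_*\le(1+\eta)\sqrt{\varepsilon q}\,\ell(T).\tag{5}$$

Now apply Lemma C.3. □

### C.5 PROOF OF THE LOGARITHMIC THRESHOLDS (THEOREM 4.2)

**Part (a).** Let $A=\operatorname{diag}(1,\dots,n)$, so that $D^2=y^\top A^{-1}y=H_n$. By Cauchy–Schwarz, $K_f=A-yy^\top/H_n$ is positive semidefinite. The model is thus well defined, and its total kernel is $A$. Since $\int_0^\infty r\,dt=A^{-1}y$ and $K_fA^{-1}y=0$, we get $w_f(\infty)=K_f^{1/2}A^{-1}y=0$.

With $p=e^{-t}$, the share is

$$\varepsilon(t)=\frac{\big(\sum_{j\le n}p^j\big)^2}{H_n\sum_{j\le n}jp^{2j}}.$$

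Expand the numerator and use $p^{i+j}\le\frac12\big(p^{2\lfloor(i+j)/2\rfloor}+p^{2\lceil(i+j)/2\rceil}\big)$. Only the powers $p^{2k}$ with $1\le k\le n$ occur. The pairs with $i+j=2k-1$, $2k$ and $2k+1$ give $p^{2k}$ a total weight of at most $(k-1)+(2k-1)+k\le4k$. Hence $\varepsilon(t)\le4/H_n$.

**Part (b).** Let $q=1/(1+S)$. From $\dot U_c=vA^{1/2}Q\nu$,

$$A^{-1/2}\Big(U_c(\infty)-\frac q2y\Big)=\int_0^\infty v\Big(Q-\frac q2I\Big)\nu\,dt.$$

The cap implies $\|Q-\frac q2I\|\le\frac q2$. Takeover therefore requires $(1-\frac q2)D\le\frac q2\ell(\infty)$, that is, $(1+2S)D\le\ell(\infty)$.

If this inequality is strict, choose a smooth compactly supported $\varphi$ with $0\le\varphi<1$ and $\int\varphi v\,dt=(1+2S)D$. Put

$$Q=\frac q2\Big(I+N\big(\nu,\varphi A^{-1/2}y/D\big)\Big).$$

Lemma C.2 gives $0\prec Q\prec qI$. Lemma C.1 then gives a network with $U_c(\infty)=\frac q2(2+2S)y=y$.

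For linear subnetworks, $Q$ is constant and $A^{-1/2}U_c(\infty)=QA^{-1/2}y$. Its norm is at most $qD$, which is less than $D$ when $S>0$.

**Part (c).** By Eq. 5, takeover with activity ratio at least $R$ requires $1+R\le\ell(\infty)^2/D^2$. Together with part (b) and Lemma C.3, this gives both upper bounds. For the lower bounds, use part (a) with $n=\lfloor\chi\rfloor$, so that $H_n\ge\ln\chi$. It gives $1+R^\star\ge\frac14\ln\chi$. By Eq. 5 the same run has $\ell(\infty)/D\ge\frac12\sqrt{\ln\chi}$, so part (b) gives $1+2S^\star\ge\frac12\sqrt{\ln\chi}$. □

### C.6 PROOF OF THE POLYNOMIAL THRESHOLDS (THEOREM 4.3)

We build one record whose starvation region contains the segment from $0$ to $y$ in its interior. Its residual follows the constant-kernel residual, multiplied by a scalar that grows almost as fast as the drift permits.

**Step 1: The spectrum.** Let $L=\ln\chi\ge22$, $n=\lceil L^2\rceil$ and $\beta=L/n\le1/L$. Define

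$$\lambda_i=e^{-(i-1)\beta},\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\xi_i=\Big(\int_{e^{-\beta}\lambda_i}^{\lambda_i}\lambda^{\alpha-1}d\lambda\Big)^{1/2},\qquad y=A^{1/2}\xi.$$

Then $A$ has condition number at most $\chi$, and $D^2=\int_{1/\chi}^1\lambda^{\alpha-1}d\lambda=\chi^{-\alpha}G$. Put

$$m_k(s)=\sum_i\lambda_i^ke^{-s\lambda_i}\xi_i^2,\qquad m(s)=\Gamma(2+\alpha)s^{-2-\alpha}.$$

On the $i$-th interval of integration, $\lambda\le\lambda_i\le e^\beta\lambda$. Comparison with Gamma integrals gives

$$\alpha m_0\le\Gamma(1+\alpha)s^{-\alpha},\qquad m_1\le e^\beta\Gamma(1+\alpha)s^{-1-\alpha},\qquad m_2\le e^{2\beta}m\le2m,\tag{6}$$

where the first inequality is trivial for $\alpha=0$.

For a lower bound, let $Y$ be a Gamma variable with shape $2+\alpha$ and unit scale. It has $\mathbb EY\le3$ and $\mathbb EY^{-1}\le1$. On the window $\mathcal W=[20,\chi/20]$, Markov's inequality gives

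$$m_2\ge\int_{1/\chi}^1\lambda^{1+\alpha}e^{-e^\beta s\lambda}d\lambda\ge e^{-3\beta}m\,\mathbb P\Big(\frac{e^\beta s}\chi\le Y\le e^\beta s\Big)\ge e^{-3\beta}m\Big(1-\frac3s-\frac{2s}\chi\Big).$$

Set $\theta_0(s)=1-4\beta-3/s-2s/\chi$. On $\mathcal W$ we then have

$$\tfrac12\le\theta_0\le1,\qquad m_2\ge e^\beta\theta_0m\ge\tfrac12m.\tag{7}$$

**Step 2: The residual and the kernel.** Choose smooth cutoffs $\varphi,\zeta$ with values in $[0,1]$. Let $\varphi$ be supported in $\mathcal W$ and equal to $1$ on $[40,\chi/40]$. Let $\zeta$ have compact support in $(0,\infty)$ and equal $1$ on $\mathcal W$. Define

$$\theta=\varphi\theta_0,\qquad B(s)=\alpha\int_0^s\frac{\theta(s')}{s'}ds',\qquad x(s)=e^{B(s)}e^{-sA/2}\xi.$$

With $z=Ax$, the quantities $\|x\|^2$, $x^\top z$ and $\|z\|^2$ equal $e^{2B}$ times $m_0$, $m_1$ and $m_2$. Put $p=(1-\alpha)(z-2\alpha\theta x/s)$. Expanding the square,

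$$4\alpha\|z\|^2-\|p-(1+\alpha)z\|^2=4\alpha(1-\alpha)e^{2B}\Big[m_2-\frac{2\alpha\theta m_1}s-\frac{(1-\alpha)\alpha\theta^2m_0}{s^2}\Big].$$

By Eq. 6, the two subtracted terms sum to at most $e^\beta\theta(1+\alpha)\Gamma(1+\alpha)s^{-2-\alpha}=e^\beta\theta m$. The bracket is therefore nonnegative, by Eq. 7 on $\mathcal W$ and because $\theta=0$ elsewhere. So $\|p-(1+\alpha)z\|\le2\eta\|z\|$. By Lemma C.2, the smooth symmetric matrix

$$M=(1-\zeta)I+\zeta\Big[(1+\alpha)I+N\Big(\frac z{\|z\|},\frac{p-(1+\alpha)z}{\|z\|}\Big)\Big]$$

has spectrum in $[(1-\eta)^2,(1+\eta)^2]$, and $Mz=(1-\zeta)z+\zeta p$.

Define time by $\dot s=2(1-\alpha\zeta(s))$ and $s(0)=0$. Since $\zeta=1$ wherever $\theta\ne0$,

$$\dot x=-(1-\alpha\zeta)(z-2\alpha\theta x/s)=-Mz.$$

Thus $r=A^{1/2}x$ and $K=A^{1/2}MA^{1/2}$ satisfy $\dot r=-Kr$ and $r(0)=y$. This kernel obeys the drift condition, and it equals $A$ for all small and all large $t$.

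**Step 3: The residual moves far and turns.** For $s\in[40,\chi/40]$,

$$B(s)\ge\alpha\Big(\ln\frac s{40}-4\beta L-\frac3{40}-\frac2{40}\Big)\ge\alpha(\ln s-8).$$

With Eq. 7 and $\Gamma(2+\alpha)\ge1$, this gives $\|z\|\ge e^{-9}s^{\alpha/2-1}$. On the same interval,

$$v\,dt\ge\frac{(1-\eta)\|z\|}{2(1-\alpha)}\,ds\ge\frac{e^{-9}}4s^{\alpha/2-1}ds.\tag{8}$$

Now let $s\in[40,\chi/4000]$ and $s'=100s$. By Eqs. 6 and 7, the cosine of the angle between $z(s)$ and $z(s')$ satisfies

$$0<\frac{m_2((s+s')/2)}{\sqrt{m_2(s)m_2(s')}}\le4\Big(\frac{20}{101}\Big)^{2+\alpha}<\frac12.$$

Hence $P_{z(s)}+P_{z(s')}\succeq\frac12I$, and every vector $\tilde\omega$ satisfies

$$\|P_{z(s)}\tilde\omega\|+\|P_{z(100s)}\tilde\omega\|\ge\tfrac12\|\tilde\omega\|.\tag{9}$$

**Step 4: The region is wide in every direction.** Put $\tilde\omega=A^{1/2}\omega$. Then

$$\Pi_t(\omega)=v\min_{\gamma\in\mathbb R}\|K^{1/2}(\omega-\gamma r)\|\ge(1-\eta)\,v\,\|P_z\tilde\omega\|.$$

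Integrate using Eq. 8, once over $[40,\chi/4000]$ and once over $[4000,\chi/40]$. Rescale the second interval onto the first, average, and apply Eq. 9:

$$\int_0^\infty\Pi_t(\omega)\,dt\ge\frac{e^{-9}}{16}(1-\eta)\|\tilde\omega\|\int_{40}^{\chi/4000}s^{\alpha/2-1}ds.$$

Since $s^{\alpha/2}\ge\chi^{-\alpha/2}s^\alpha$, the last integral is at least $\chi^{-\alpha/2}\mathcal I$, where $\mathcal I=\int_4^{L-9}e^{\alpha l}dl$. In $G=\int_0^Le^{\alpha l}dl$, the interval $[0,4]$ contributes at most $\mathcal I$. The interval $[L-9,L]$ contributes at most $e^9\mathcal I$, because $L\ge22$. So $\mathcal I\ge G/(2+e^9)$. As $\chi^{-\alpha/2}G=D\sqrt G$, there is an absolute $c_1>0$ with

$$\int_0^\infty\Pi_t(\omega)\,dt\ge c_1(1-\eta)D\sqrt G\,\|\tilde\omega\|.\tag{10}$$

**Step 5: Conclusion.** Take $C=2/c_1^2$ and the constant share $\varepsilon$. The first term of Eq. 2 integrates to $\varepsilon\,\omega^\top y$. For $a\in[0,1]$ we have $(a-\varepsilon)\omega^\top y\le D\|\tilde\omega\|$. By Eq. 10, the point $ay$ therefore satisfies Eq. 2 strictly for every $\omega\ne0$, and so it is interior to $\mathcal C$. Theorem 3.1(b) gives the networks of part (a), all with predictions $y-r(t)$.

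For part (b), the upper bounds follow from Theorem 4.1 and $\|U_c(\infty)\|_*=D$. Use $q=1$ and $\varepsilon=1/(1+R)$ for $R^\star$, and $\varepsilon=q=1/(1+S)$ for $S^\star$.

For the lower bounds, let $\chi\ge e^{22}$ and $X=(1-\eta)^2G/C$. Apply part (a) with $a=1$.

- With $q=1$ and $\varepsilon=1/(1+R)$, takeover occurs whenever $2\le1+R\le X/2$.
- With $q=1/(1+S)$ and $\varepsilon=q/2$, takeover occurs whenever $1\le1+S\le\sqrt X/2$.

Hence $1+R^\star\ge\max\{1,X/4\}$ and $1+S^\star\ge\max\{1,\sqrt X/2\}$, which imply the stated bounds. If $\chi<e^{22}$, then $G\le e^{22}$, and the bounds follow from $R^\star,S^\star\ge0$ for small enough $c$. □

### C.7 PROOF OF THE TANH REALIZATION (PROPOSITION 5.1)

We use the following published result: tanh networks with one hidden layer approximate any $C^1$ function on $\mathbb R^d$, together with its first derivatives, uniformly on any compact set (Pinkus, 1999, Theorem 4.1).

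The reference network comes from Lemma C.1. Its parameters converge to a point $w_\infty$, its residual tends to zero, and its kernel at $w_\infty$ is positive definite.

**Step 1: Stability for all time.** We claim that a smooth model that is sufficiently $C^1$-close to the reference, on a compact neighborhood of the closure of its path, has a uniformly close gradient flow.

Choose $\lambda>0$ and an arbitrarily small $\rho>0$ such that every sufficiently close model has kernel at least $\lambda I$ on the ball of radius $\rho$ about $w_\infty$. Choose $T_1$ after which the reference stays within $\rho/4$ of $w_\infty$ and has $\|r\|\le\rho\sqrt\lambda/4$. By Grönwall's inequality, the perturbed flow is arbitrarily close to the reference on $[0,T_1]$. In particular, we may assume $\|\tilde w(T_1)-w_\infty\|<\rho/2$ and $\|\tilde r(T_1)\|<\rho\sqrt\lambda/2$.

Inside the ball, $-\frac d{dt}\|\tilde r\|\ge\sqrt\lambda\,\|\dot{\tilde w}\|$. The remaining path thus has length less than $\rho/2$ and never leaves the ball. This proves the claim.

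Outputs and subnetwork kernels therefore converge uniformly in time. So does the share: before the time $T_0$ of Lemma C.1 the residual is bounded away from zero, and after $T_0$ the reference has $K_c$ proportional to $K$.

**Step 2: The tanh networks.** Give example $i$ the input $(\Lambda,i)$. For subnetwork $b$, use a first hidden layer of $n+1$ units with preactivation $\Lambda W_1+iW_2+W_3$. Initialize $W_1=W_3=0$ and $W_2=e_{n+1}$, the last coordinate vector.

Let $\varphi$ be a smooth bump that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Define

$$\Psi_b(\vartheta,s)=\sum_{j=1}^n\varphi(s-j)\,u_{b,j}(\vartheta),\qquad\vartheta\in\mathbb R^n,\ s\in\mathbb R.$$

Initialize the second hidden layer and the output layer to approximate $\Psi_b\circ\operatorname{artanh}$ in $C^1$ on a sufficiently large compact subset of $(-1,1)^{n+1}$. This choice does not depend on $\Lambda$.

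Use coordinates equal to $\Lambda$ times the parameter displacement. This multiplies time by $\Lambda^2$ and divides kernels by $\Lambda^2$. Write $(\vartheta,s)=\Lambda W_1$. Every other new coordinate enters the network with a factor $1/\Lambda$. As $\Lambda\to\infty$, output $i$ therefore converges in $C^1$ on compact sets to the chosen approximation of $\Psi_b(\vartheta,s+i)$.

For $|s|\le\frac14$, we have $\Psi_b(\vartheta,s+i)=u_{b,i}(\vartheta)$. The tanh model can thus be made arbitrarily $C^1$-close, near the reference path, to the reference model with unused coordinates appended. Step 1 completes the proof. □
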